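# A SHORT PROOF OF CONVERGENCE RATES IN STOCHASTIC OPTIMIZATION WITH CENSORED DATA

Claude

*Autonomous unpublished manuscript*

Volf (2014) derived almost sure convergence rates for a stochastic optimization problem in which the distribution of a variable $Y$ is replaced by its product-limit estimate from $N$ right-censored observations. We give a self-contained proof, based on one moment inequality obtained by induction on $N$. We assume continuous distributions, independent censoring whose survival function is at least a constant multiple of that of $Y$, a compact feasible set, and a continuous cost which is uniformly Lipschitz in $Y$. If $E|Y|^q<\infty$ with $q>1$, the error of the optimal value is almost surely $o(N^{-\beta})$ for every $\beta<\frac12(1-\frac1q)$, and optimal solutions are consistent. This gives Volf's theorems with larger exponents, provided that his condition on censoring is not vacuous. An example shows that his rates fail without this proviso.

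*Keywords:* optimization, censored data, product-limit estimate, rate of convergence

*Classification:* 62N02, 90C15

## 1. INTRODUCTION

Let $Y$ be a real random variable with distribution function $F$, and consider the problem

$$\phi^*(F)=\min_{v\in\boldsymbol V}\phi_F(v),\qquad \phi_F(v)=\int\varphi(y,v)\,\mathrm dF(y). \tag{1}$$

When only right-censored observations of $Y$ are available, one solves (1) with the product-limit estimate $F_N$ of Kaplan and Meier [9] in place of $F$.

Volf [12] studied the resulting error for Lipschitz costs, under a condition with a parameter $b\in(0,1]$ comparing the tails of $Y$ and of the censoring variable. His Theorems 1 and 2 state that $N^\beta|\phi^*(F_N)-\phi^*(F)|\to0$ almost surely. The range is $\beta<1/(2+b)$ for exponential tails, and $\beta<(1-1/\alpha)/(2+b)$ for Pareto tails of index $\alpha>1$. His Theorem 3 gives consistency of optimal solutions along a subsequence.

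That proof, the only one we know, imports its probabilistic core from Rejtő [10], namely a uniform rate for $F_N$ on the whole line. It then truncates $F_N$, applies a stability inequality of Kaňková [8], and treats the solutions by a further integration by parts.

Much more is now known about $F_N$. Chen and Lo [2] characterized its uniform rates on the whole line by means of approximations with i.i.d. averages. Csörgő [3] and Giné and Guillou [7] obtained sharp results up to large order statistics, and Bitouzé, Laurent and Massart [1] proved a weighted exponential inequality. We therefore claim no novelty for the uniform rate (5) below. Substituting such results for Rejtő's, however, would again leave the main work in a long external proof.

Our aim is to do without any theorem on censored data. Conditioning on the smallest observation bounds the large positive and negative moments of the estimated survival function, because the integral which arises is that of an exact differential. Markov's inequality, the Borel–Cantelli lemma and the ordinary strong law do the rest. Light and heavy tails are handled together, and neither a density nor a truncation is needed. Under the hypotheses of [12], read as explained in Section 4, the number $2+b$ is replaced by $2$ in both exponents.

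Several ideas are borrowed. Lemma 1 is an elementary form of the exponential martingale argument for counting processes. The martingale property of the ratio of estimated to true survival function, and in-probability versions of (6), can be found in Gill [6]. Bounding the size of the risk set before applying an exponential inequality is also standard; see Cui and Papanicolaou [4] for a recent instance at a fixed time. The passage from $\int|F_N-F|$ to problem (1) is that of [8, 12].

Section 2 contains the moment inequality, and Section 3 derives from it the rate of $\int|F_N-F|$. The optimization results follow in Section 4. Section 5 illustrates the role of the assumptions.

## 2. CENSORED SAMPLES AND MOMENTS OF THE PRODUCT-LIMIT ESTIMATE

Throughout, $Y$ and the censoring variable $Z$ are independent, with continuous distribution functions $F$ and $G$ on $R$. The value $Z=+\infty$ is allowed. Put

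$$S=1-F,\qquad \overline G=1-G,\qquad H=S\,\overline G .$$

From independent copies $(Y_i,Z_i)$ we observe $X_i=\min(Y_i,Z_i)$ and $\delta_i=1[Y_i\le Z_i]$. Thus $H(t)=P(X_i>t)$, and almost surely there are no ties.

Let $X_{(1)}<\dots<X_{(N)}$ be the first $N$ observations in increasing order, with indicators $\delta_{(i)}$. Let $R_N(t)$ be the number of them exceeding $t$. The product-limit estimate of $S$ is

$$\Pi_N(t)=\prod_{i:\,X_{(i)}\le t}\Bigl(1-\frac{\delta_{(i)}}{N-i+1}\Bigr).$$

If the last observation is censored, $\Pi_N$ does not fall to zero. Following Efron [5], we place the remaining mass at $X_{(N)}$:

$$S_N(t)=\Pi_N(t)\,1[t<X_{(N)}],\qquad F_N=1-S_N .$$

Section 4.3 covers the unmodified product and the truncation used in [12]. We write $E[\xi;A]$ for the integral of $\xi$ over an event $A$.

**Lemma 1.** If $p$ is real, $|p|\ge2$ and $H(t)>0$, then

$$E\bigl[S_N(t)^p;\ R_N(t)\ge p^2\bigr]\le S(t)^{p-3}. \tag{2}$$

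*Proof.* We use induction on $N$, for all pairs $F,G$ at once. For $N<p^2$ the event is empty. Let $N\ge p^2$ and put $\theta=3-p$. By Taylor's formula, for some $0<\xi<p^{-2}$,

$$\Bigl(1-\frac1N\Bigr)^p=1-\frac pN+\frac{p(p-1)}{2N^2}(1-\xi)^{p-2}\le1+\frac\theta N . \tag{3}$$

Here we used $0<p(p-1)/2\le 3N/4$ and $(1-\xi)^{p-2}\le(1-p^{-2})^{-p^2}\le4$.

With probability $H(t)^N$ all observations exceed $t$, and then $S_N(t)=1$. Otherwise the smallest observation lies at some $s\le t$. Its law is $NH^{N-1}\overline G\,\mathrm dF$ on the event that it is uncensored, and $NH^{N-1}S\,\mathrm dG$ on the event that it is censored. Its factor in $S_N(t)^p$ is $(1-1/N)^p$ in the first case and $1$ in the second.

Given $s$ and the indicator, the other $N-1$ pairs are independent copies of $(Y,Z)$ conditioned on $\{Y>s\}\cap\{Z>s\}$. They form a censored sample of the same kind, in which the survival probability at $t$ is $S(t)/S(s)$. This sample determines $R_N(t)$ and all remaining factors of $S_N(t)$. By the induction hypothesis its contribution is at most $(S(s)/S(t))^\theta$. Together with (3), this gives

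$$S(t)^\theta E\bigl[S_N(t)^p;R_N(t)\ge p^2\bigr]\le S(t)^\theta H(t)^N+\int_{-\infty}^tS^\theta H^{N-1}\bigl[(N+\theta)\overline G\,\mathrm dF+NS\,\mathrm dG\bigr].$$

The expression under the integral is $-\mathrm d(S^{N+\theta}\overline G^N)=-\mathrm d(S^\theta H^N)$. Hence the right side equals $1$. $\square$

## 3. PRELIMINARY RESULTS

In this section we assume that, for some $a_0>0$,

$$\overline G(t)\ge a_0S(t)\quad\text{for all } t\in R. \tag{4}$$

In particular, $S\le\sqrt{H/a_0}$. Write $\ell=\ell_N=(\ln N)^2$. The letter $K$ denotes finite constants which may depend on the sample path, but not on $N$, $t$ or $v$.

**Proposition 1.** Under (4), almost surely, for all large $N$ and all $t\in R$,

$$|F_N(t)-F(t)|\le K\ell N^{-1/2}, \tag{5}$$

$$S_N(t)\le K\ell^3S(t). \tag{6}$$

*Proof.* Let $J=\lceil\ell^2\rceil$, with $N$ so large that $8\le J<N$. For $J\le j<N$ choose $t_j$ with $H(t_j)=j/N$, and put $t_N=-\infty$. Let $\rho=\ln(S_N/S)$, with $\rho(-\infty)=0$.

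For $j<N$ the variable $R=R_N(t_j)$ is binomial with mean $j$, so

$$P(R<j/2)\le2^{j/2}E\,2^{-R}\le(2/e)^{j/2}\le e^{-J/8}.$$

On the complementary event, apply Markov's inequality and (2) with $p=\pm\sqrt{j/2}$. Since $S(t_j)\ge1/N$, we obtain

$$P\bigl(|\rho(t_j)|>\ell/\sqrt j\,\bigr)\le e^{-J/8}+2N^3e^{-\ell/\sqrt2}.$$

These bounds are summable over $j$ and $N$. By the Borel–Cantelli lemma, almost surely, $|\rho(t_j)|\le\ell/\sqrt j$ for all large $N$ and all $J\le j\le N$.

To pass from the points $t_j$ to all $t$, note that monotonicity of $\overline G$ gives

$$\frac{S(s)}{S(t)}\le\frac{H(s)}{H(t)}\qquad(s\le t,\ H(t)>0). \tag{7}$$

*The case $t\le t_J$.* Choose $j$ with $t_{j+1}\le t\le t_j$. By (7), $\ln S$ varies by at most $1/j$ on this interval. Since $S_N$ and $S$ are monotone,

$$|\rho(t)|\le\frac{\ell}{\sqrt j}+\frac1j\le\frac{2\ell}{\sqrt j}\le2. \tag{8}$$

Thus $S_N(t)\le e^2S(t)$ and $|S_N(t)-S(t)|\le 2e^2\ell S(t)/\sqrt j$. As $S(t)\le\sqrt{2j/(a_0N)}$, both claims follow.

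*The case $t>t_J$.* Both $S_N(t)$ and $S(t)$ lie between $0$ and $eS(t_J)\le e\sqrt{J/(a_0N)}$. This proves (5).

For (6), observe that $H(X_n)$ is uniform on $(0,1)$ and that $\sum_{n\ge2}1/(n\ell_n)<\infty$. Almost surely, therefore, $H(X_n)\ge1/(n\ell_n)$ for all but finitely many $n$. Hence $H(X_{(N)})\ge1/(N\ell)$ for large $N$. For $t_J<t<X_{(N)}$, inequality (7) now yields

$$S_N(t)\le eS(t_J)\le eJ\ell\,S(t).$$

For $t\ge X_{(N)}$ we have $S_N(t)=0$. $\square$

**Proposition 2.** Let (4) hold and let $E|Y|^q<\infty$ for some $q>1$. Then almost surely

$$\int_R|F_N(t)-F(t)|\,\mathrm dt=\mathcal O(r_N),\qquad r_N=(\ln N)^6\,N^{-\frac12(1-\frac1q)}. \tag{9}$$

*Proof.* For $t>0$, Markov's inequality gives $S(t)+F(-t)\le Kt^{-q}$. By (6), also $S_N(t)\le K\ell^3t^{-q}$.

For the left tail of $F_N$, fix $c>0$ with $H(-c)>0$. The inequality $1-\prod(1-x_i)\le\sum x_i$ for $x_i\in[0,1]$ and the strong law give, for large $N$ and all $t\ge c$,

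$$F_N(-t)\le\frac{\#\{i\le N:Y_i\le-t\}}{R_N(-c)}\le\frac{\sum_{i\le N}|Y_i|^q}{R_N(-c)}\,t^{-q}\le Kt^{-q}. \tag{10}$$

Use (5) on $[-A,A]$ and these tail bounds outside. The integral in (9) is then at most $K(\ell AN^{-1/2}+\ell^3A^{1-q})$. Take $A=N^{1/(2q)}$. $\square$

## 4. MAIN RESULTS

Besides the continuity and independence assumed in Section 2, we need the following conditions.

**B1.** The set $\boldsymbol V$ is nonempty and compact, $\varphi$ is continuous on $R\times\boldsymbol V$, and $|\varphi(y,v)-\varphi(y',v)|\le L|y-y'|$ with $L$ independent of $v$.

**B2.** Inequality (4) holds.

**B3.** $E|Y|^q<\infty$ for some $q>1$.

Assumptions A1–A4 of [12] concern $\boldsymbol V$ and $\varphi$. They include uniform continuity of $\varphi$, and they imply B1. Assumption A5 of [12] requires continuous $F,G$ and constants $a,b\in(0,1]$, $\tau>0$ such that

$$aS(t)^b\le\overline G(t)\quad\text{for } t\ge\tau. \tag{11}$$

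We understand A5 to include $\overline G(\tau)>0$, which is automatic if $S(\tau)>0$. The only case excluded is that in which (11) reads $0\le0$. In that case the rates asserted in [12] can fail, as Example 1 shows. Since $S^b\ge S$, assumption A5 implies B2 with $a_0=\min(a,\overline G(\tau))$.

### 4.1. Rates for the optimal value

Under B1 we have $|\varphi(y,v)|\le K(1+|y|)$. With B3 and dominated convergence, it follows that $\phi_F$ and $\phi_{F_N}$ are continuous on $\boldsymbol V$, so their minima are attained. Put

$$\Delta_N=\sup_{v\in\boldsymbol V}|\phi_{F_N}(v)-\phi_F(v)|.$$

**Theorem 1.** Under B1–B3, almost surely,

$$|\phi^*(F_N)-\phi^*(F)|\le\Delta_N=\mathcal O\Bigl((\ln N)^6N^{-\frac12(1-\frac1q)}\Bigr).$$

*Proof.* The first inequality is immediate. For the second assertion, write both expectations by means of quantile functions:

$$\Delta_N\le L\int_0^1|F_N^{-1}(u)-F^{-1}(u)|\,\mathrm du=L\int_R|F_N(t)-F(t)|\,\mathrm dt. \tag{12}$$

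The equality holds because both integrals measure the area between the two graphs (cf. Vallender [11]). Now apply Proposition 2. $\square$

**Corollary 1.** Let B1 and B2 hold, as they do under A1–A5 of [12], and let $F$ have a density $f$. Then $N^\beta|\phi^*(F_N)-\phi^*(F)|\to0$ almost surely in each of the following cases:

1. $f(x)\le Ce^{-D|x|}$ for large $|x|$, where $D>0$, and $\beta<\frac12$;
2. $f(x)\le C|x|^{-\alpha-1}$ for large $|x|$, where $\alpha>1$, and $\beta<\frac12(1-\frac1\alpha)$.

*Proof.* Condition B3 holds for every $q>1$ in the first case and for every $q\in(1,\alpha)$ in the second. Choose $q$ with $\beta<\frac12(1-\frac1q)$. $\square$

Since $1/(2+b)<1/2$, the two cases contain Theorems 1 and 2 of [12].

### 4.2. Consistency of optimal solutions

**Theorem 2.** Under B1–B3, the following holds almost surely, for every choice of minimizers $v_N^*$ of $\phi_{F_N}$. We have

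$$0\le\phi_F(v_N^*)-\phi^*(F)=\mathcal O(r_N).$$

Moreover, $(v_N^*)$ has a convergent subsequence, and the limit of every such subsequence minimizes $\phi_F$.

*Proof.* By the definition of $\Delta_N$,

$$\phi_F(v_N^*)\le\phi^*(F_N)+\Delta_N\le\phi^*(F)+2\Delta_N .$$

Theorem 1 gives the rate. The other assertions follow from compactness of $\boldsymbol V$ and continuity of $\phi_F$. $\square$

This contains Theorem 3 and Corollary 1 of [12]. As in that paper, the subsequence may depend on the sample path.

### 4.3. Other versions of the estimate

The conclusions of [12] do not depend on our convention at $X_{(N)}$. It suffices to bound $\Delta_N$ for the other two versions, since the remaining arguments are unchanged.

*The truncated estimate.* The proofs in [12] use the distribution function $\widetilde F_N$ which equals $0$ below $-A_N$, equals $1-\Pi_N$ on $[-A_N,A_N)$, and equals $1$ from $A_N$ on. Bound (5) holds for $1-\Pi_N$ too, because beyond $t_J$ its proof used only monotonicity. Hence

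$$\int_R|\widetilde F_N-F|\,\mathrm dt\le K\ell A_NN^{-1/2}+\int_{A_N}^\infty\bigl(S(t)+F(-t)\bigr)\,\mathrm dt .$$

In case 1 of Corollary 1, the choice in [12] is $A_N=(\ln N)/D$. The right side is then $\mathcal O((\ln N)^3N^{-1/2})$.

In case 2, the choice is $A_N=N^\gamma$ with $\gamma=1/((2+b)\alpha)$. The right side is then

$$\mathcal O\bigl(\ell N^{\gamma-1/2}+N^{-\gamma(\alpha-1)}\bigr)=\mathcal O\bigl(N^{-(1-1/\alpha)/(2+b)}\bigr).$$

By (12), the rates of [12] follow in both cases.

*The unmodified product.* Integrating against $1-\Pi_N$ instead of $F_N$ removes the mass $w=\Pi_N(X_{(N)})$ from the point $X_{(N)}$. This changes the objective by at most $Kw(1+|X_{(N)}|)$. Let $A=N^{1/(2q)}$, so that $X_{(N)}\ge X_1>-A$ for large $N$.

If $X_{(N)}\le A$, then (5) and continuity of $F$ give $w\le K\ell N^{-1/2}$. If $X_{(N)}>A$, then (6) gives $w\le K\ell^3X_{(N)}^{-q}$. In both cases the change is $\mathcal O(r_N)$, so Theorems 1 and 2 hold for this version as stated.

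## 5. EXAMPLES

**Example 1.** This example shows why (11) must not be vacuous. On $[0,1]$ let $S(t)=1-t$ and $\overline G(t)=(1-t)^7$. Then (11) holds trivially with $a=b=\tau=1$. Take $\boldsymbol V=[0,1]$ and

$$\varphi(y,v)=\max(y-v,0)-\tfrac12(1-v)^2 .$$

All other hypotheses of Theorems 1 and 2 of [12] are satisfied, and $\phi_F\equiv0$.

Here $H(t)=(1-t)^8$, and $\delta_i$ is independent of $X_i$, with $P(\delta_i=1)=1/8$. For $N\ge2$, the last observation is therefore uncensored and at most $1-N^{-1/8}$ with probability $\frac18(1-1/N)^N\ge\frac1{32}$. On this event the three versions of the estimate coincide once $A_N>1$. The choice $v=X_{(N)}$ then gives

$$\phi^*(F_N)\le-\tfrac12N^{-1/4}.$$

Thus the asserted convergence fails for $\beta=\frac14<\frac1{2+b}$, even in probability.

**Remark 1.** Consistency of the solutions computed from $F_N$ survives in this degenerate case. Suppose that B1 and B3 hold and that $S(\tau)=0$. Suppose also, as throughout [12], that $H>0$ wherever $S>0$. Neither (8) nor (10) used (4). By (8), $F_N\to F$ pointwise where $S>0$, while $F_N=F=1$ elsewhere. By (10) and dominated convergence, $\int|F_N-F|\to0$. Hence $\Delta_N\to0$ almost surely, which suffices for the statements on subsequences in Theorem 2.

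**Example 2.** Let $S(t)=\overline G(t)=t^{-\alpha}$ for $t\ge1$, where $\alpha>1$. Proposition 2 gives every exponent below $\frac12(1-\frac1\alpha)$. On the other hand, for $N\ge2$ we have $X_{(N)}\le N^{1/(2\alpha)}$ with probability $(1-1/N)^N\ge\frac14$. On this event

$$\int_R|F_N-F|\,\mathrm dt\ge\int_{N^{1/(2\alpha)}}^\infty t^{-\alpha}\,\mathrm dt=\frac{N^{-\frac12(1-\frac1\alpha)}}{\alpha-1}.$$

So the power of $N$ in (9) cannot be improved under B2 and B3 alone.

## 6. CONCLUSION

The convergence theorems of [12] were derived, under a non-vacuous condition on censoring, from the single inequality (2). Its proof takes one step of induction and one integration. The same argument gives larger exponents, replaces the density bounds by a moment condition, and removes the need for truncation. It also gives a rate for the true cost of the computed solution along the whole sequence.
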